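\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsfonts,amsthm,bm,natbib}
\usepackage[margin=1.25in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\I}{\mathbb{I}}

\title{An Elementary Proof of Consistency for Tail Dependence Estimators with a Smooth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Keywords:} angular measure, regular variation, smooth threshold, consistency, layer cake formula

\begin{abstract}
Russell, Cooley, Porter, Reich and Heald showed that the empirical angular measure remains consistent when its hard threshold is replaced by a suitable smooth one.
We give a short proof directly from the definition of regular variation.
It consists of one variance bound and the observation that a monotone weight is an average of hard thresholds.
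No limit theorem for random measures is used, and the classical hard threshold result follows as a special case.
Our condition on the weights is also necessary for consistency to hold across dependence structures.
We extend the result to estimated thresholds and find how much smoothing Gaussian weights can tolerate.
\end{abstract}

\section{Introduction and Motivation}

\citet{russell2016} study extreme ground level ozone by optimizing the tail dependence between ozone and a function of meteorological covariates.
An estimator based on exceedances jumps whenever an observation crosses the threshold, which makes it a poor objective function.
They therefore give each observation a weight which rises gradually from 0 to 1 with its size; see also \citet{russell2015}.
Softened thresholds have since been considered for other extremal parameters, for example by \citet[Section~5.2.3]{hentschel2026}.

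The main theoretical result of \citet[Section~2.3]{russell2016} is that the weighted empirical angular measure is consistent, and with it their tail dependence summary $\hat\gamma$.
The weights are assumed to be non-decreasing, to converge pointwise to the hard threshold, and to vanish quickly enough near the origin.
Our aim is to prove this as simply as possible.

For a hard threshold, the usual approach first proves vague convergence of the tail empirical measure and then passes to its angular part \citep{resnick2004,resnick2007,larsson2012}.
Vague convergence says nothing about the origin, where almost all of the rescaled sample lies.
Extending this approach to smooth weights thus requires a second argument on top of the first.
We bypass the tail empirical measure altogether.
After dividing by the expected total weight, which never has to be evaluated, the random error is controlled by a variance.
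The remaining bias is an average of the biases at hard thresholds, and those tend to zero by the definition of the angular measure.

The ingredients are classical.
We handle the random denominator as is done for self-normalized importance sampling \citep{agapiou2017}.
Writing a function as an integral over its level sets is the layer cake formula \citep{lieb2001}, and our bias estimate is Toeplitz's argument that weighted means preserve limits \citep[Ch.~III]{hardy1949}.
Averaging over thresholds is familiar in tail index estimation \citep{csorgo1985,resnick1997}.
Our contribution is to see that these devices give the whole theorem, under the weakest possible condition.

\citet{russell2016} place their exact rate conditions and their proof in a supplement.
We have not been able to consult the supplement or the body of the dissertation, so we cannot compare the proofs line by line, and we know of no later proof.
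To make sure that no generality is lost, we show that \emph{every} condition on the weights which guarantees consistency in their setting implies ours.

Section~\ref{sec:setup} sets up the estimator and states the theorem, and Section~\ref{sec:proof} contains the entire proof.
The later sections are complements.
Section~\ref{sec:cond} treats explicit rates, necessity and estimated thresholds, and Section~\ref{sec:gauss} treats the Gaussian weights of the ozone study.

\section{Regular Variation and Weighted Exceedances}\label{sec:setup}

\subsection{The Angular Measure and Its Summaries}

For a random vector $\bm Z=(Z_1,Z_2)^T\in[0,\infty)^2$, let $R=Z_1+Z_2$ and $W=Z_1/R$, with $W=1/2$ if $R=0$.
We assume that $\bm Z$ is regularly varying.
That is, there are an index $\alpha>0$, a function $b(s)\to\infty$ and a probability measure $H$ on $[0,1]$ such that
\begin{equation}\label{eq:rv}
sP\big(R>c\,b(s),\,W\in B\big)\to c^{-\alpha}H(B)\qquad(s\to\infty)
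\end{equation}
for all $c>0$ and all $H$-continuity sets $B$.
With unit Fr\'echet marginals, $\alpha=1$ and $b(s)\sim 2s$.

We use the definition in its familiar conditional form: as $r\to\infty$,
\begin{equation}\label{eq:cond}
P(W\in\cdot\mid R>r)\Rightarrow H
\qquad\text{and}\qquad
\frac{P(R>cr)}{P(R>r)}\to c^{-\alpha}.
\end{equation}
To obtain this form, let $j$ be the largest integer with $b(j)\le r$.
Since $b(j)\le r<b(j+1)$, (\ref{eq:rv}) gives $jP(R>cr,W\in B)\to c^{-\alpha}H(B)$, and we divide by $jP(R>r)\to1$.

A continuous function $\kappa$ on $[0,1]$ defines the summary $\rho_\kappa=\int\kappa\,dH$.
The parameter $\gamma$ of \citet{russell2016} is the case $\kappa(w)=|2w-1|$.

\subsection{The Smooth Threshold Estimator}

Let $(R_t,W_t)$, $t=1,\ldots,n$, be independent copies of $(R,W)$.
Let $k=k(n)\to\infty$ with $k/n\to0$, and put $b_n=b(n/k)$.
Throughout, the weight functions $\delta_n:[0,\infty)\to[0,1]$ are non-decreasing and satisfy $\liminf_n\delta_n(2)>0$.
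The last requirement holds in particular if $\delta_n(z)\to\I\{z\ge1\}$ on $(0,1)\cup(1,\infty)$, as \citet{russell2016} assume.

Denote the weight on the original scale and its mean by
$$
a_n(r)=\delta_n(r/b_n),\qquad m_n=E[a_n(R)].
$$
Since $m_n\ge\delta_n(2)P(R>2b_n)$, (\ref{eq:rv}) shows that
\begin{equation}\label{eq:mass}
\liminf_{n\to\infty}\frac nk\,m_n>0,\qquad\text{and so}\qquad nm_n\to\infty .
\end{equation}
The estimators are
$$
\hat H_n(\cdot)=\frac{\sum_{t=1}^n a_n(R_t)\I\{W_t\in\cdot\}}{\sum_{t=1}^n a_n(R_t)},
\qquad
\hat\rho_{\kappa;n}=\int\kappa\,d\hat H_n,
$$
and $\hat\gamma_n=\int|2w-1|\,\hat H_n(dw)$.
If the denominator is zero, $\hat H_n$ is taken to be an arbitrary fixed probability measure.

\begin{theorem}\label{thm}
Suppose that
\begin{equation}\tag{C}\label{C}
a_n(M)/m_n\to0\qquad\text{for every fixed }M>0.
\end{equation}
Then $E|\hat\rho_{\kappa;n}-\rho_\kappa|\to0$ for every continuous $\kappa$.
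Consequently $\hat H_n\Rightarrow H$ in probability, and $\hat\gamma_n\stackrel{p}{\to}\gamma$.
\end{theorem}

Condition (\ref{C}) says that an observation of fixed size receives a negligible fraction of the mean weight.
By (\ref{eq:mass}), it follows from the rate condition near the origin
\begin{equation}\label{eq:rate}
\frac nk\,\delta_n(M/b_n)\to0\qquad\text{for every fixed }M>0.
\end{equation}
The hard threshold satisfies (\ref{eq:rate}) trivially.

\section{Proof of Consistency}\label{sec:proof}

Put $g=\kappa-\rho_\kappa$.
After rescaling $\kappa$ we may assume $|g|\le1$.
We take $n$ large enough that $m_n>0$, and compare the error with its population version:
$$
e_n=\hat\rho_{\kappa;n}-\rho_\kappa=\int g\,d\hat H_n,
\qquad
\mu_n=\frac{E[a_n(R)g(W)]}{m_n}.
$$

\subsection{The Random Error}

Let
$$
N_n=\frac1{nm_n}\sum_{t=1}^n a_n(R_t)g(W_t),
\qquad
D_n=\frac1{nm_n}\sum_{t=1}^n a_n(R_t).
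$$
Their means are $\mu_n$ and $1$.
Each has variance at most $1/(nm_n)$, because $a_n^2\le a_n$ and $|g|\le1$.
From $N_n=e_nD_n$ we get $e_n-\mu_n=(N_n-\mu_n)+e_n(1-D_n)$.
As $|e_n|\le1$, it follows that
\begin{equation}\label{eq:var}
E|e_n-\mu_n|\le\frac2{\sqrt{nm_n}}.
\end{equation}

\subsection{The Bias}

Let $\varepsilon(M)=\sup_{r\ge M}|E[g(W)\mid R>r]|$, which tends to $0$ as $M\to\infty$ by (\ref{eq:cond}).
With $I_u=\{r:a_n(r)>u\}$, we have
\begin{equation}\label{eq:cake}
a_n(r)=\int_0^1\I\{r\in I_u\}\,du .
\end{equation}
If $u\ge a_n(M)$, then by monotonicity $I_u$ is empty or a half-line contained in $(M,\infty)$.
Hence
$$
\big|E[g(W)\I\{R\in I_u\}]\big|\le\varepsilon(M)P(R\in I_u).
$$
(For a closed half-line $[r,\infty)$, use $(r',\infty)$ and let $r'\uparrow r$.)
If $u<a_n(M)$, the left side is at most $1$.
Integrating over $u$ gives $m_n|\mu_n|\le\varepsilon(M)m_n+a_n(M)$.
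Together with (\ref{eq:var}), this yields
\begin{equation}\label{eq:bound}
E|\hat\rho_{\kappa;n}-\rho_\kappa|\le\varepsilon(M)+\frac{a_n(M)}{m_n}+\frac2{\sqrt{nm_n}}.
\end{equation}
Let $n\to\infty$, using (\ref{C}) and (\ref{eq:mass}), and then let $M\to\infty$.
This proves the first assertion.
The convergence of $\hat H_n$ follows because the countably many functions $\kappa(w)=w^j$ determine weak convergence on $[0,1]$.
\qed

\section{Conditions on the Weights and the Threshold}\label{sec:cond}

\subsection{Explicit Rates}

There are several natural ways to ask that $\delta_n$ vanish quickly near the origin.
Each of the following implies (\ref{eq:rate}), and hence (\ref{C}).
\begin{enumerate}
\item[(i)] $(n/k)\delta_n(z_n)\to0$ for some sequence with $z_nb_n\to\infty$, such as a positive constant.
\item[(ii)] $(n/k)E[a_n(R)\I\{R\le z_0b_n\}]\to0$ for some $z_0>0$.
\item[(iii)] The marginals are unit Fr\'echet and $\int_0^1\delta_n(z)z^{-2}dz\to0$.
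\end{enumerate}
Indeed, fix $M$ and let $n$ be large.
In (i), $\delta_n(z_n)\ge a_n(M)$.
In (ii), the expectation is at least $a_n(M)P(M<R\le z_0b_n)$, and this probability tends to $P(R>M)>0$.
In (iii), the integral is at least $a_n(M)(b_n/M-1)$, and $b_n\sim2n/k$.

The weights need not approach the hard threshold at all.
With unit Fr\'echet marginals, the fixed function $\delta_n(z)=z^2/(1+z^2)$ satisfies (\ref{eq:rate}).

\subsection{Necessity of the Condition}

\begin{proposition}\label{prop}
Suppose that (\ref{C}) fails for $\bm Z$, and keep the same weights $a_n$.
\begin{enumerate}
\item[(a)] For every probability measure $H'$ on $[0,1]$, there is a regularly varying vector with radius $R$ and angular measure $H'$ for which $\hat\gamma_n$ is inconsistent.
It has common marginals if $H'$ is symmetric about $1/2$.
\item[(b)] If $\bm Z$ has unit Fr\'echet marginals, then $\hat\gamma_n$ is inconsistent for a pair of independent unit Fr\'echet variables.
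\end{enumerate}
\end{proposition}

\begin{proof}
Primes refer to the new vector.
Let $g(w)=|2w-1|-\gamma'$ and $\psi(R')=E[g(W')\mid R']$.
Suppose that $\psi(R')$ does not change sign and is almost surely nonzero on $\{R'>0\}$.
Then
$$
|\mu_n'|\ge\frac{a_n(M)}{m_n'}\,E\big[|\psi(R')|\,\I\{R'>M\}\big],
$$
and the last expectation is positive and free of $n$.
Inequality (\ref{eq:var}) did not use (\ref{C}), and it shows that consistency of $\hat\gamma_n$ forces $\mu_n'\to0$.
Thus consistency forces $a_n(M)/m_n'\to0$ for every $M$.
It suffices to check, in each case, that $\psi$ has the stated property and that $m_n'=O(m_n)$.

(a) Let $Q$ be the point mass at $1/2$ if $\gamma'>0$, and the uniform law on $\{0,1\}$ if $\gamma'=0$.
Given $R>0$, draw $W'$ from the mixture $(RH'+Q)/(R+1)$, and set $W'=1/2$ if $R=0$.
The vector $R(W',1-W')^T$ satisfies (\ref{eq:rv}) with $H'$ in place of $H$, and it is exchangeable if $H'$ is symmetric.
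Here $m_n'=m_n$.
We have $\psi(R)=-\gamma'/(R+1)$ if $\gamma'>0$, and $\psi(R)=\I\{R>0\}/(R+1)$ if $\gamma'=0$.

(b) The independent pair is regularly varying with angular mass $1/2$ at each endpoint.
So $\gamma'=1$, and $g(W')<0$ almost surely.
For $r>0$,
$$
P(R'>r)\le2P(Z_1>r/2)=2(1-e^{-2/r})\le4(1-e^{-1/r})\le4P(R>r).
$$
By (\ref{eq:cake}), $m_n'\le4m_n$.
\end{proof}

Consider any condition on $\delta_n$, $k$ and $b$ which guarantees consistency for all regularly varying vectors with normalization $b$, or just for those with common marginals, or just for those with unit Fr\'echet marginals.
By Proposition~\ref{prop}, it implies (\ref{C}) for each vector in that class.
Theorem~\ref{thm} therefore covers every such condition.

\subsection{Estimated Thresholds}

\begin{corollary}
Under (\ref{C}), the conclusions of Theorem~\ref{thm} remain true if the estimator uses a positive random threshold $\hat b_n$ with $\hat b_n/b_n\stackrel{p}{\to}1$.
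\end{corollary}

\begin{proof}
Using the weights $\delta_n(R_t/\hat b_n)$, with $m_n$ unchanged, alters each of $N_n$ and $D_n$ by at most
$$
T_n=\frac1{nm_n}\sum_{t=1}^n\big|\delta_n(R_t/\hat b_n)-a_n(R_t)\big|.
$$
Fix $c>1$.
The event $A_n=\{1/c\le\hat b_n/b_n\le c\}$ has probability tending to one.
On it, both weights lie between $a_n(R_t/c)$ and $a_n(cR_t)$.
Splitting (\ref{eq:cake}) at $u=a_n(M)$ as before gives
$$
E[T_n\I_{A_n}]\le\frac{E[a_n(cR)-a_n(R/c)]}{m_n}
\le\frac{a_n(M)}{m_n}+\sup_{r\ge M}\frac{P(r/c<R\le cr)}{P(R>r)}.
$$
By (\ref{C}) and (\ref{eq:cond}), $\limsup_nE[T_n\I_{A_n}]\le c^\alpha-c^{-\alpha}$.
Applying Markov's inequality and letting $c\downarrow1$ shows that $T_n\stackrel{p}{\to}0$.
The identity preceding (\ref{eq:var}) bounds the new absolute error by $|N_n|+|1-D_n|+2T_n$, which tends to zero in probability.
The error is bounded, so it also tends to zero in mean.
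\end{proof}

\section{Application to Gaussian Weights}\label{sec:gauss}

The ozone analysis uses unit Fr\'echet marginals and weights of the form
$$
a_n(r)=\Phi\big((r-r_n)/\sigma_n\big),
$$
where $\Phi$ is the standard normal distribution function.
Let $r_n\to\infty$ with $r_n/n\to0$.
This fits Section~\ref{sec:setup} with $b(s)=2s$ and $k=2n/r_n$, which need not be an integer.
Then $b_n=r_n$ and $\delta_n(2)\ge1/2$.
The critical amount of smoothing is
$$
\sigma_n^*=r_n/\sqrt{2\log r_n}.
$$

First suppose that $0<\sigma_n\le\sigma_n^*$ for large $n$, as is true for any fixed $\sigma$.
Put $x_n=(1-M/r_n)\sqrt{2\log r_n}$.
The bound $\Phi(-x)\le x^{-1}e^{-x^2/2}$ for $x>0$ gives, for large $n$,
$$
r_na_n(M)\le r_n\Phi(-x_n)\le r_n^{2M/r_n}/x_n\to0 .
$$
Thus (\ref{eq:rate}) holds and the estimator is consistent.

Now suppose that $\sigma_n=c\,\sigma_n^*$ with $c>1$, and choose $\theta\in(c^{-2},1)$.
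The relation $\Phi(-x)\sim(2\pi)^{-1/2}x^{-1}e^{-x^2/2}$ gives
$$
a_n(r_n^\theta)\sim a_n(0)=r_n^{-1/c^2+o(1)},
$$
while $P(R>r_n^\theta)=O(r_n^{-\theta})=o(a_n(0))$.
Hence $m_n\le a_n(r_n^\theta)+P(R>r_n^\theta)\sim a_n(0)$, and (\ref{C}) fails.
By Proposition~\ref{prop}(b), $\hat\gamma_n$ is then inconsistent under independence.
These weights still converge pointwise to the hard threshold away from $z=1$, so pointwise convergence alone is not enough.

\section{Summary and Discussion}

Consistency with a hard or a smooth threshold follows from the single inequality (\ref{eq:bound}).
Its three terms measure the bias at thresholds above $M$, the influence of thresholds below $M$, and the sampling error.
The proof of the inequality uses neither the dimension nor the choice of norm, so it holds equally for bounded continuous functions on the unit sphere in any dimension.

Like the consistency statement of \citet{russell2016}, our result concerns a sample from one regularly varying distribution.
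It does not address estimated marginal transformations or the convergence of the coefficients found by optimizing $\hat\gamma_n$.
Independence of the observations enters only through the variances of $N_n$ and $D_n$.
The proof therefore also applies to a stationary series whenever those two variances tend to zero.

\end{document}
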